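\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\SI}{\mathrm{SI}}

\title{The exact region between Chatterjee's $\xi$,\\ Spearman's $\rho$ and Blomqvist's $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find all triples $(\xi(C),\rho(C),\beta(C))$ of Chatterjee's, Spearman's and Blomqvist's coefficients that a bivariate copula $C$ can produce.
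The region is cut out by $\xi\le1$ and an explicit one-parameter family of inequalities, each of which has exactly one extremal copula for every value of $\beta$.
One member of the family is the inequality $|\beta|^3\le2\xi$ of Orenday Lares and Rockel.
The proof expresses $\xi-a\rho$ through a weighted count of inversions.
For copulas that are stochastically increasing in both directions, we show that the exact $\xi$--$\beta$ region is given by $0\le\beta\le1$ and $\beta^2/2\le\xi\le2\beta-\beta^2$, with unique extremal copulas on both boundaries.
For exchangeable copulas we determine the left boundary asymptotically: as $\beta\to0$, the infimum of $\xi$ is equivalent to $\frac{3\pi}4\beta^2/\log(1/|\beta|)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Rank coefficients of one and the same distribution cannot vary freely of each other.
Their \emph{exact region}, the set of values they can take simultaneously, records every restriction that they impose on one another.
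It is known for Kendall's $\tau$ and Spearman's $\rho$ \cite{SPT}, for many other pairs of concordance coefficients, see for instance \cite{KKMO,ARS}, and for several triples \cite{KM,KLMS,FKMORS}.

Chatterjee's rank correlation $\xi$ \cite{Chatterjee}, whose population version goes back to \cite{DSS}, measures functional dependence rather than concordance.
Ansari and Rockel \cite{AR} found its exact region with $\rho$, which is bounded by a family of diagonal band copulas.
The region with Blest's coefficient followed in \cite{RockelBlest}.

For Blomqvist's $\beta$ \cite{Blomqvist}, Orenday Lares and Rockel \cite[Thm.~1.1]{OLR} proved that the attainable pairs are exactly those with $|\beta|\le1$ and $|\beta|^3/2\le\xi\le1$.
Siburg \cite[Thm.~2.6]{Siburg} later showed that one orthogonal component of $\xi$ already satisfies the cubic lower bound, and he determined the regions of this component with $\rho$ and with $\beta$ separately.
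The paper \cite{OLR} leaves three problems open: the three-dimensional region of $(\xi,\rho,\beta)$, the $\xi$--$\beta$ region for copulas that are stochastically increasing in both directions, and the left boundary for exchangeable copulas.
We solve the first two, and we solve the third asymptotically as $\beta\to0$.

To formulate the results, write $\CC$ for the set of bivariate copulas and recall that
\begin{equation}\label{eq:defs}
\begin{gathered}
\xi(C)=6\int_0^1\!\!\int_0^1\bigl(\partial_1C(u,v)-v\bigr)^2\de u\de v,\\
\rho(C)=12\int_0^1\!\!\int_0^1C(u,v)\de u\de v-3,\qquad
\beta(C)=4C(\tfrac12,\tfrac12)-1.
\end{gathered}
\end{equation}
Put $\RR_{\xi,\rho,\beta}\coloneqq\{(\xi(C),\rho(C),\beta(C)):C\in\CC\}$.
For $a\in\R$ and independent $U,Z\sim\mathrm U(0,1)$, let
\begin{equation}\label{eq:S}
S_a\coloneqq a(U-\tfrac12)+Z-\tfrac12,\qquad G_a(s)\coloneqq\PP(S_a\le s\mid U>\tfrac12).
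\end{equation}
Thus $G_0$ is the uniform distribution function on $[-\frac12,\frac12]$, and for $a\ne0$
\[
G_a(s)=\tfrac1a\Bigl[(s+\tfrac12)_+^2-(s-\tfrac12)_+^2-(s+\tfrac{1-a}2)_+^2+(s-\tfrac{1+a}2)_+^2\Bigr].
\]
For $b\in[-1,1]$, define
\begin{equation}\label{eq:Phi}
\Phi(a,b)\coloneqq\varphi(a)+3\int_\R\Bigl[\bigl(G_a(s)-\tfrac{1-b}2\bigr)\bigl(G_a(-s)-\tfrac{1-b}2\bigr)\Bigr]_+\de s,
\end{equation}
where the integrand is piecewise polynomial with compact support and
\[
\varphi(a)\coloneqq
\begin{cases}
-\frac12a^2+\frac1{10}|a|^3,&|a|\le1,\\[2pt]
1-|a|-\frac1{2|a|}+\frac1{10a^2},&|a|\ge1.
\end{cases}
\]
Finally, let $r_-(b)\coloneqq\frac3{16}(1+b)^3-1$ and $r_+(b)\coloneqq1-\frac3{16}(1-b)^3$.
These are the known extreme values of $\rho$ given $\beta=b$, see \cite{KKMO}.

\begin{theorem}[Exact $\xi$--$\rho$--$\beta$ region]\label{thm:main}
We have
\[
\RR_{\xi,\rho,\beta}=\bigl\{(x,r,b)\in[0,1]\times[-1,1]^2:\ x\ge ar+\Phi(a,b)\text{ for all }a\in\R\bigr\},
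\]
and each of these points is attained by a radially symmetric copula.
For given $a\in\R$, the inequality
\begin{equation}\label{eq:main}
\xi(C)\ge a\rho(C)+\Phi\bigl(a,\beta(C)\bigr)
\end{equation}
is an equality precisely when $C$ is the sorted band copula $L_{a,\beta(C)}$ of Section~\ref{sec:band}.

If $r_-(b)<r<r_+(b)$, then the equation $-\partial_a\Phi(a,b)=r$ has a solution $a$, and for any such $a$ the values of $\xi$ compatible with $(\rho,\beta)=(r,b)$ form the interval $[ar+\Phi(a,b),1]$.
If $r=r_\pm(b)$, then $\xi=1$ is the only such value.
\end{theorem}

Since $\Phi(0,b)=|b|^3/2$, the case $a=0$ of \eqref{eq:main} is the inequality of \cite{OLR}.
Discarding the integral in \eqref{eq:Phi} gives $\xi\ge a\rho+\varphi(a)$, the supporting lines of the region in \cite{AR}.
The pairwise regions do not determine the joint one.
At $\rho=0$ and $\beta=(16/3)^{1/3}-1\approx0.75$, for example, they admit every $\xi\ge\beta^3/2\approx0.21$, although only $\xi=1$ occurs.
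The proof also adds a term to the cubic inequality: by Corollary~\ref{cor:quadratic}, every copula satisfies
\begin{equation}\label{eq:quadratic}
\xi\ge\tfrac12|\beta|^3+\tfrac12\bigl(\rho-\tfrac34\beta|\beta|\bigr)^2.
\end{equation}

The idea behind Theorem~\ref{thm:main} is to generate the second coordinate $V$ from $U$ and $Z$ by the conditional quantile function.
Then $1-\xi+a\rho=12\,\E[S_aV]$, so minimizing $\xi-a\rho$ means ordering $V$ as nearly as possible like $S_a$.
A prescribed value of $\beta$ forces some inversions between the two orders across the levels of $S_a$ near zero.
Sorting a central band of values of $S_a$ by the sign of $U-\frac12$ creates the fewest possible inversions at all levels at once.

Our second result concerns positive dependence.
Call $C$ \emph{mutually $\SI$} if both $C$ and its transpose $C^\top$ are stochastically increasing.
When only $C$ is assumed to be so, the region is $\beta^3/2\le\xi\le1-\frac34(1-\beta)^2$ with $0\le\beta\le1$ \cite[Thm.~1.2]{OLR}.
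The assumption on $C^\top$ moves both boundaries.

\begin{theorem}[Exact region under mutual stochastic increasingness]\label{thm:msi}
The pairs $(\xi(C),\beta(C))$ of mutually $\SI$ copulas form the set
\[
\bigl\{(x,b)\in[0,1]^2:\ \tfrac12b^2\le x\le2b-b^2\bigr\},
\]
and each of them is attained by an exchangeable, radially symmetric $\SI$ copula.
Among mutually $\SI$ copulas with $\beta=b$, the lower bound is attained only by $P_b$ and the upper bound only by $O_b$, the copulas defined in \eqref{eq:PO}.
\end{theorem}

The main step is the sharp inequality $\tau\le2\beta-\beta^2$ for mutually $\SI$ copulas (Proposition~\ref{prop:tau}), which we combine with Rockel's bound $\xi\le\tau$ for $\SI$ copulas \cite{RockelKendall}.

Even without monotonicity, $\xi(C)$ and $\xi(C^\top)$ cannot both be of order $|\beta|^3$ as $\beta\to0$.
For $0<|b|\le1$, put $\Lambda(b)\coloneqq\log(e/|b|)+\log\log(e/|b|)$.

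\begin{theorem}[Both directions and exchangeable copulas]\label{thm:exch}
There is an absolute constant $K>0$ such that every $C\in\CC$ with $\beta(C)=b\ne0$ satisfies
\begin{equation}\label{eq:log}
\sqrt{\xi(C)\,\xi(C^\top)}\ge\frac{3\pi}4\cdot\frac{b^2}{\Lambda(b)+K}.
\end{equation}
Moreover, as $b\to0$,
\begin{equation}\label{eq:asymp}
\inf\bigl\{\xi(C):C=C^\top,\ \beta(C)=b\bigr\}=\frac{3\pi}4\cdot\frac{b^2}{\Lambda(b)+O(1)}.
\end{equation}
\end{theorem}

Section~\ref{sec:prelim} states the known results that we use and proves the inversion identity.
The extremal copulas are constructed in Section~\ref{sec:band}.
Sections~\ref{sec:all}, \ref{sec:msi} and~\ref{sec:exch} contain the proofs of the three theorems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

General facts about copulas can be found in \cite{Nelsen}.
The notation $(U,V)\sim C$ means that $(U,V)$ has distribution function $C$, and we put $\Pi(u,v)\coloneqq uv$, $M(u,v)\coloneqq\min\{u,v\}$ and $C^\top(u,v)\coloneqq C(v,u)$.
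The copula $C$ is \emph{exchangeable} when $C=C^\top$, and \emph{radially symmetric} when $(1-U,1-V)\sim C$.
Throughout, $\|\cdot\|$ is the $L^2$-norm.

\emph{Dependence measures.}
We take $\partial_1C(u,\cdot)$ to be a regular conditional distribution function of $V$ given $U=u$.
From $\int_0^1\partial_1C(u,v)\de u=v$ and integration by parts,
\begin{align}
1-\xi(C)&=6\int_0^1\!\!\int_0^1\partial_1C\,(1-\partial_1C)\de u\de v,\label{eq:deficit}\\
\rho(C)&=12\,\E\bigl[(U-\tfrac12)V\bigr]=12\int_0^1\!\!\int_0^1(\tfrac12-u)\,\partial_1C\de u\de v.\label{eq:rho}
\end{align}
In particular $0\le\xi\le1$, and $\xi(C)=1$ if $C$ is \emph{deterministic}, that is, if $V$ is a function of $U$.
Kendall's tau is $\tau(C)=4\,\E[C(U,V)]-1$.

\emph{Copulas with given $\beta$.}
Let $b\in[-1,1]$, $\ell(u)\coloneqq\min\{u,1-u\}$ and $g_b(v)\coloneqq\sgn(b)(|b|/2-|v-\frac12|)_+$.
By \cite[Thm.~1.1 and Prop.~3.2]{OLR}, the \emph{tent copula} $L_b(u,v)\coloneqq uv+\ell(u)g_b(v)$ is the only copula with $\beta=b$ and $\xi=|b|^3/2$, and $\rho(L_b)=\frac34b|b|$.
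By \cite[Thm.~3.2.3]{Nelsen}, there are deterministic copulas $B_b^-$ and $B_b^+$ with $\beta(B_b^\pm)=b$ such that
\begin{equation}\label{eq:pointwise}
B_b^-\le C\le B_b^+\qquad\text{whenever }\beta(C)=b.
\end{equation}
They satisfy $\rho(B_b^\pm)=r_\pm(b)$, see \cite{KKMO}.

\emph{Dependence concepts.}
A copula is \emph{stochastically increasing} ($\SI$) if $C(\cdot,v)$ is concave for all $v$.
This implies $C\ge\Pi$ and hence $\beta(C)\ge0$.
The mutually $\SI$ copulas are those that are concave in each variable separately.
Rockel \cite[Thm.~1.1]{RockelKendall} proved that
\begin{equation}\label{eq:xitau}
\xi(C)\le\tau(C)\qquad\text{for every $\SI$ copula }C.
\end{equation}

As in \cite[Lem.~2.1]{OLR}, points between two boundaries will be reached by mixing.

\begin{lemma}[Interpolation]\label{lem:interp}
For $C_0,C_1\in\CC$ and $\lambda\in[0,1]$, the copula $C_\lambda\coloneqq(1-\lambda)C_0+\lambda C_1$ satisfies
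\begin{equation}\label{eq:mix}
\xi(C_\lambda)=(1-\lambda)\xi(C_0)+\lambda\xi(C_1)-6\lambda(1-\lambda)\|\partial_1C_1-\partial_1C_0\|^2,
\end{equation}
while $\rho(C_\lambda)$ and $\beta(C_\lambda)$ are affine in $\lambda$.
In particular, $\xi(C_\lambda)$ takes all values between $\xi(C_0)$ and $\xi(C_1)$.
\end{lemma}

\begin{proof}
Insert $C_\lambda$ into \eqref{eq:defs} and expand the square.
The last claim follows by continuity in $\lambda$.
\end{proof}

Every copula is the distribution function of a pair $(U,Q(U,Z))$, with $U,Z$ as in \eqref{eq:S} and $Q$ measurable and nondecreasing in its second argument.
Indeed, one may take the conditional quantile function for $Q$.
The next lemma combines this standard representation with the classical formula for Gini's mean difference in terms of quantiles.

\begin{lemma}[Inversion identity]\label{lem:inv}
Let $(U,V)\sim C$ with $V=Q(U,Z)$, where $Q$ is measurable and nondecreasing in its second argument.
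Let $a\in\R$, $S\coloneqq S_a$, and let $(S',V')$ be an independent copy of $(S,V)$.
Then
\begin{equation}\label{eq:inv}
\xi(C)-a\rho(C)=\varphi(a)+12\int_\R\PP(S\le s<S',\ V>V')\de s.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $u$, the distribution function $H$ of $Q(u,Z)$ satisfies
\[
\int_0^1H(1-H)\de v=\iint_{0<z'<z<1}\bigl(Q(u,z)-Q(u,z')\bigr)\de z'\de z=\int_0^1(2z-1)Q(u,z)\de z.
\]
By \eqref{eq:deficit}, this gives $1-\xi(C)=12\,\E[(Z-\frac12)V]$, and with \eqref{eq:rho} we obtain $1-\xi(C)+a\rho(C)=12\,\E[SV]$.
Since $V$ and $V'$ are uniform and $\E S=0$, we have $\E[S\1_{\{V>V'\}}]=\E[SV]$ and $\E[S'\1_{\{V>V'\}}]=-\E[SV]$.
Therefore
\[
12\,\E[SV]=6\,\E\bigl[(S-S')\1_{\{V>V'\}}\bigr]=3\,\E|S-S'|-12\,\E\bigl[(S'-S)_+\1_{\{V>V'\}}\bigr].
\]
The last expectation is the integral in \eqref{eq:inv}, so it remains to check that $1-3\,\E|S-S'|=\varphi(a)$.

Write $S-S'=a\Delta+\Delta'$, where $\Delta,\Delta'$ are independent with density $(1-|z|)_+$.
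We have $\E|w+\Delta'|=\frac13+w^2-\frac13|w|^3$ for $|w|\le1$, as well as $\E\Delta^2=\frac16$ and $\E|\Delta|^3=\frac1{10}$.
This settles the case $|a|\le1$.
The other case follows from $|a\Delta+\Delta'|=|a|\,|\Delta+\Delta'/a|$.
\end{proof}

\section{Sorted band copulas}\label{sec:band}

By Lemma~\ref{lem:inv}, the copula of $(U,S_a)$ minimizes $\xi-a\rho$ over $\CC$.
We now modify it near the median of the second coordinate so as to reach any prescribed value of $\beta$.

Fix $a\in\R$ and $b\in[-1,1]$, and abbreviate $S\coloneqq S_a$, $G\coloneqq G_a$ and $q\coloneqq(1-b)/2$.
The reflection $(U,Z)\mapsto(1-U,1-Z)$ changes the sign of $S$, so
\begin{equation}\label{eq:halves}
\PP(U>\tfrac12,\ S\le s)=\tfrac12G(s),\qquad\PP(U\le\tfrac12,\ S>s)=\tfrac12G(-s).
\end{equation}
As $G$ is continuous and takes the values $0$ and $1$, we can choose $t\in\R$ with $G(t)=q$.
Put
\[
Y\coloneqq
\begin{cases}
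S,&|S|>|t|,\\
\frac12\bigl(S-t\sgn(U-\frac12)\bigr),&|S|\le|t|.
\end{cases}
\]
The law of $Y$ has no atoms, and we call the copula $L_{a,b}$ of $(U,Y)$ a \emph{sorted band copula}.
If $t\le0$, the points of the band $\{|S|\le|t|\}$ are sent to $[0,|t|]$ when $U>\frac12$ and to $[-|t|,0]$ when $U<\frac12$.
If $t>0$, the two intervals change roles.
Proposition~\ref{prop:lower} will show that $L_{a,b}$ does not depend on the choice of $t$.

\begin{proposition}[Sorted band copulas]\label{prop:band}
The copula $L_{a,b}$ is radially symmetric, and
\[
\beta(L_{a,b})=b,\qquad\xi(L_{a,b})-a\rho(L_{a,b})=\Phi(a,b).
\]
\end{proposition}

\begin{proof}
The reflection $(U,Z)\mapsto(1-U,1-Z)$ turns $Y$ into $-Y$.
Hence $L_{a,b}$ is radially symmetric and $0$ is a median of $Y$.
For either sign of $t$, the events $\{U>\frac12,\,Y\le0\}$ and $\{U>\frac12,\,S\le t\}$ agree almost surely.
Their probability is $q/2$, so $\beta(L_{a,b})=1-2q=b$.

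For fixed $U$, the variable $Y$ is a strictly increasing function of $S$, hence of $Z$.
Lemma~\ref{lem:inv} therefore applies to $V\coloneqq F_Y(Y)$, where $F_Y$ is the distribution function of $Y$.
With primes denoting an independent copy, $V>V'$ is almost surely equivalent to $Y>Y'$.
If $t\le0$, a pair with $S<S'$ satisfies $Y>Y'$ exactly when both points lie in the band and $U'<\frac12<U$, up to a null set.
If $t>0$, the same holds with $U<\frac12<U'$.
In both cases \eqref{eq:halves} and $G(t)=q$ give
\[
\PP(S\le s<S',\ V>V')=\tfrac14\bigl(G(s)-q\bigr)\bigl(G(-s)-q\bigr)\1_{\{|s|\le|t|\}}.
\]
For $|s|\le|t|$, the numbers $s$ and $-s$ lie on the same side of $t$, so $(G(s)-q)(G(-s)-q)\ge0$.
For $|s|>|t|$ they lie on opposite sides, and this product is at most zero.
Thus the right-hand side of \eqref{eq:inv} equals $\Phi(a,b)$.
\end{proof}

When the band lies in the range where $G$ has slope one, $\Phi$ takes a particularly short form.

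\begin{proposition}[Further properties]\label{prop:central}
Let $d\coloneqq b-a/2$.
If $|a|+|d|\le1$, then
\[
\Phi(a,b)=-\tfrac12a^2+\tfrac1{10}|a|^3+\tfrac12|d|^3.
\]
In particular, $\Phi(0,b)=|b|^3/2$ and $L_{0,b}=L_b$ for all $b\in[-1,1]$.
\end{proposition}

\begin{proof}
For $|s|\le(1-|a|)/2$ we have $G(s)=s+\frac12-\frac a4$.
We may therefore take $t=-d/2$, and the integral in \eqref{eq:Phi} equals $\int_{-|t|}^{|t|}(t^2-s^2)\de s=|d|^3/6$.
For $a=0$, Proposition~\ref{prop:band} gives $\beta(L_{0,b})=b$ and $\xi(L_{0,b})=|b|^3/2$, which characterizes $L_b$.
\end{proof}

\begin{remark}
If $a\ne0$ and $b=1-2G_a(0)$, we may take $t=0$ and $Y=S$.
Then $\partial_1L_{a,b}(\cdot,v)$ is an affine function of slope $-a$ truncated to $[0,1]$, so $L_{a,b}$ is the diagonal band copula of \cite{AR}.
The extremal families of \cite{AR} and \cite{OLR} are thus two curves in the $(a,b)$-strip.
\end{remark}

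\section{The region for all copulas}\label{sec:all}

We first show that no copula with $\beta=b$ has fewer inversions across any level than $L_{a,b}$.
We then realize every admissible pair $(\rho,\beta)$ with $\xi=1$, and finally let $a$ run through $\R$.

\begin{proposition}[Sharp lower bound]\label{prop:lower}
Let $a\in\R$, $C\in\CC$ and $b\coloneqq\beta(C)$.
Then
\begin{equation}\label{eq:stable}
\xi(C)-a\rho(C)-\Phi(a,b)\ge6\|\partial_1C-\partial_1L_{a,b}\|^2\ge\tfrac12\bigl(\rho(C)-\rho(L_{a,b})\bigr)^2.
\end{equation}
The left-hand side vanishes precisely for $C=L_{a,b}$.
\end{proposition}

\begin{proof}
Represent $C$ as in Lemma~\ref{lem:inv}, keep the abbreviations $S$, $G$, $q$, and put
\[
p_1(s)\coloneqq\PP(S\le s,\ V>\tfrac12),\qquad p_2(s)\coloneqq\PP(S>s,\ V\le\tfrac12).
\]
Each of the events $\{U>\frac12,\,V\le\frac12\}$ and $\{U\le\frac12,\,V>\frac12\}$ has probability $q/2$.
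Intersecting the event in $p_1$ with $\{U>\frac12\}$ and the event in $p_2$ with $\{U\le\frac12\}$, we get from \eqref{eq:halves}
\[
2p_1(s)\ge G(s)-q,\qquad2p_2(s)\ge G(-s)-q.
\]
Intersecting with the opposite halves gives
\[
2p_1(s)\ge q-G(-s),\qquad2p_2(s)\ge q-G(s).
\]
If $G(s)-q$ and $G(-s)-q$ have the same sign, one of these two pairs of bounds is nonnegative and can be multiplied.
Hence, for every $s$,
\[
\PP(S\le s<S',\ V>V')\ge p_1(s)p_2(s)\ge\tfrac14\bigl[(G(s)-q)(G(-s)-q)\bigr]_+.
\]
By \eqref{eq:inv}, every copula with $\beta=b$ therefore satisfies $\xi-a\rho\ge\Phi(a,b)$.

Apply this to $(1-\lambda)L_{a,b}+\lambda C$.
By \eqref{eq:mix} and Proposition~\ref{prop:band},
\[
\lambda\bigl(\xi(C)-a\rho(C)-\Phi(a,b)\bigr)\ge6\lambda(1-\lambda)\|\partial_1C-\partial_1L_{a,b}\|^2.
\]
Dividing by $\lambda$ and letting $\lambda\downarrow0$ proves the first inequality in \eqref{eq:stable}.
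The second follows from \eqref{eq:rho}, the Cauchy--Schwarz inequality and $\int_0^1(\frac12-u)^2\de u=\frac1{12}$.
The last claim follows from \eqref{eq:stable} and Proposition~\ref{prop:band}, because $\partial_1C$ determines $C$.
\end{proof}

The next construction treats the sign and the magnitude of $V-\frac12$ separately, a device also used in \cite{ARS,Siburg}.

\begin{proposition}[Right boundary]\label{prop:right}
For $b\in[-1,1]$ and $r\in[r_-(b),r_+(b)]$, there is a radially symmetric copula with $(\xi,\rho,\beta)=(1,r,b)$.
\end{proposition}

\begin{proof}
Let $c\coloneqq(1-b)/4$ and $c'\coloneqq(1+b)/4$, so that $c+c'=\frac12$.
For $\lambda\in[0,1]$, put $\theta\coloneqq(1-\lambda)c+\lambda c'$ and define on $(0,\frac12)$
\[
j_\lambda(x)\coloneqq\begin{cases}\theta-x,&x<\theta,\\x,&x\ge\theta,\end{cases}
\qquad
f_\lambda(x)\coloneqq\begin{cases}-j_\lambda(x),&\lambda c'<j_\lambda(x)<\lambda c'+c,\\j_\lambda(x),&\text{otherwise}.\end{cases}
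\]
Extend $f_\lambda$ to an odd function and let $X\coloneqq U-\frac12$.
Since $j_\lambda$ preserves Lebesgue measure, $f_\lambda(X)$ has a symmetric law and a uniformly distributed modulus, so it is uniform on $(-\frac12,\frac12)$.
The copula of $(X,f_\lambda(X))$ is deterministic and radially symmetric.
It has $\beta=1-4\,\PP(X>0,\,f_\lambda(X)<0)=1-4c=b$.

Its Spearman coefficient $12\,\E[Xf_\lambda(X)]$ is continuous in $\lambda$ by dominated convergence.
The function $f_0$ equals $x-c$ on $(0,c)$ and $x$ on $(c,\frac12)$, which gives the value $1-12c^3=r_+(b)$.
The function $f_1$ equals $c'-x$ on $(0,c')$ and $-x$ on $(c',\frac12)$, which gives $12c'^3-1=r_-(b)$.
Hence the value $r$ occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:lower} gives \eqref{eq:main} with its equality case, and so the inclusion of $\RR_{\xi,\rho,\beta}$ in the stated set.
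For the remaining claims, fix $b$ and write $x_a\coloneqq\xi(L_{a,b})$ and $r_a\coloneqq\rho(L_{a,b})$, so that $\Phi(a,b)=x_a-ar_a$.

Apply \eqref{eq:stable} with parameter $a$ to $L_{a',b}$ and with parameter $a'$ to $L_{a,b}$.
The sum of the two inequalities is
\[
(a'-a)(r_{a'}-r_a)\ge(r_{a'}-r_a)^2,
\]
so $a\mapsto r_a$ is nondecreasing and $1$-Lipschitz.
Taken separately, they place the difference quotient of $\Phi(\cdot,b)$ at $a,a'$ between $-r_a$ and $-r_{a'}$.
Thus $\partial_a\Phi(a,b)=-r_a$.

For $a>0$, inequality \eqref{eq:main} for $B_b^+$ gives $-ar_a\le\Phi(a,b)\le1-ar_+(b)$.
Hence $r_+(b)-1/a\le r_a\le r_+(b)$.
In view of \eqref{eq:pointwise} and the definition of $\rho$, it follows that $L_{a,b}\to B_b^+$ in $L^1$ as $a\to\infty$.
The derivatives $\partial_1L_{a,b}$ are uniformly bounded and converge to $\partial_1B_b^+$ as distributions, hence weakly in $L^2$.
Weak lower semicontinuity of the norm yields $\liminf x_a\ge\xi(B_b^+)=1$.
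The same reasoning applies to $B_b^-$ for $a<0$, so
\begin{equation}\label{eq:limits}
(x_a,r_a)\to\bigl(1,r_\pm(b)\bigr)\qquad\text{as }a\to\pm\infty.
\end{equation}

Now let $(x,r,b)$ belong to the stated set, so that $1\ge x\ge x_a+a(r-r_a)$ for all $a$.
If $r\ge r_+(b)$, then $1\ge x\ge x_a+a(r-r_+(b))$ for all $a>0$, and \eqref{eq:limits} forces $r=r_+(b)$ and $x=1$.
Likewise, $r\le r_-(b)$ forces $r=r_-(b)$ and $x=1$.
Both points are attained by Proposition~\ref{prop:right}.

If $r_-(b)<r<r_+(b)$, then $r=r_a$ for some $a$, by continuity and \eqref{eq:limits}.
For any such $a$ we have $x\ge x_a=ar+\Phi(a,b)$.
The mixtures of $L_{a,b}$ with the copula of Proposition~\ref{prop:right} are radially symmetric and have $(\rho,\beta)=(r,b)$.
By Lemma~\ref{lem:interp}, they attain every value of $\xi$ in $[x_a,1]$.
\end{proof}

Differentiating the formula of Proposition~\ref{prop:central} gives a closed form for part of the boundary surface.
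If $d=b-a/2$ and $|a|+|d|<1$, then
\begin{equation}\label{eq:patch}
\begin{aligned}
\rho(L_{a,b})&=a-\tfrac3{10}a|a|+\tfrac34d|d|,\\
\xi(L_{a,b})&=\tfrac12a^2-\tfrac15|a|^3+\tfrac34ad|d|+\tfrac12|d|^3.
\end{aligned}
\end{equation}

\begin{corollary}[Strengthened cubic inequality]\label{cor:quadratic}
Every copula satisfies \eqref{eq:quadratic}, and the factor $\frac12$ in front of the square cannot be increased.
\end{corollary}

\begin{proof}
Take $a=0$ in \eqref{eq:stable} and use $L_{0,b}=L_b$.
For the copulas $L_{a,a/2}$, formula \eqref{eq:patch} gives $\xi-\frac12|\beta|^3\sim\frac12a^2$ and $\rho-\frac34\beta|\beta|\sim a$ as $a\downarrow0$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:quadratic} also holds with $\xi$ replaced by Siburg's component $\xi_{\mathrm{dir}}=6\|\partial_1D_{\mathrm{dir}}\|^2$, and so strengthens the bound $\xi_{\mathrm{dir}}\ge|\beta|^3/2$ of \cite{Siburg}.
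Here $D_{\mathrm{dir}}(u,v)$ is the mean of the values of $C-\Pi$ at $(u,v)$, $(1-u,v)$, $(u,1-v)$ and $(1-u,1-v)$.
To see this, let $b\coloneqq\beta(C)$ and $R\coloneqq D_{\mathrm{dir}}-(L_b-\Pi)$.
The function $g\coloneqq2D_{\mathrm{dir}}(\frac12,\cdot)$ is $1$-Lipschitz with $g(\frac12)=b/2$.
Hence the inner product of $\partial_1R$ and $\partial_1(L_b-\Pi)$, which equals $\int_0^1g_b(g-g_b)\de v$, is nonnegative, and $\xi_{\mathrm{dir}}\ge|b|^3/2+6\|\partial_1R\|^2$.
It remains to apply the Cauchy--Schwarz inequality to $\rho(C)-\frac34b|b|=12\iint(\frac12-u)\,\partial_1R\de u\de v$.
\end{remark}

\section{The region for mutually stochastically increasing copulas}\label{sec:msi}

The left boundary in Theorem~\ref{thm:msi} follows by adding concavity to the argument of \cite[Prop.~4.1]{OLR}.
For the right boundary we bound Kendall's tau, using supporting lines of $C$ along the median $v=\frac12$.

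\emph{The boundary copulas.}
For $b\in[0,1)$, let $I_b\coloneqq[\frac b2,1-\frac b2]$ and
\begin{equation}\label{eq:PO}
P_b(u,v)\coloneqq uv+b\,\ell(u)\ell(v),\qquad
O_b(u,v)\coloneqq
\begin{cases}
\frac b2+\frac{(u-b/2)(v-b/2)}{1-b},&u,v\in I_b,\\
\min\{u,v\},&\text{otherwise},
\end{cases}
\end{equation}
and put $P_1\coloneqq L_1$ and $O_1\coloneqq M$.
Thus $P_b=(1-b)\Pi+bL_1$, and $O_b$ is the ordinal sum of $M$, $\Pi$ and $M$ with middle block $I_b^2$.

\begin{proposition}[Boundary copulas]\label{prop:PO}
For $b\in[0,1]$, the copulas $P_b$ and $O_b$ are exchangeable, radially symmetric and $\SI$, and both have $\beta=b$.
Moreover, $\xi(P_b)=b^2/2$ and $\xi(O_b)=\tau(O_b)=2b-b^2$.
\end{proposition}

\begin{proof}
The symmetries, the concavity in $u$, and the values of $\beta$ and $\xi(P_b)$ are read off from \eqref{eq:PO}.
The claims on $O_1=M$ are clear, so let $b<1$.
Then $\partial_1O_b$ equals $(v-b/2)/(1-b)$ on $I_b^2$ and takes only the values $0$ and $1$ elsewhere, so \eqref{eq:deficit} gives $1-\xi(O_b)=(1-b)^2$.
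Two independent draws from $O_b$ can be discordant only if both fall into $I_b^2$, and then they are with probability $\frac12$.
Hence $1-\tau(O_b)=(1-b)^2$.
\end{proof}

\emph{Supporting lines.}
Let $C$ be mutually $\SI$, and let $k(u)$ be the right derivative of the concave function $C(u,\cdot)$ at $\frac12$.
Then
\begin{equation}\label{eq:support}
C(u,v)\le C(u,\tfrac12)+k(u)(v-\tfrac12)\qquad\text{for all }u,v\in[0,1].
\end{equation}
As $C$ is $2$-increasing, $k$ is nondecreasing, with $k(0)=0$ and $k(1)=1$.
It may have jumps, but every intermediate slope still belongs to a supporting line.

\begin{lemma}[Supporting lines of every slope]\label{lem:slopes}
For $\kappa\in(0,1)$, the point $u_\kappa\coloneqq\inf\{u:k(u)>\kappa\}$ satisfies
\begin{equation}\label{eq:slope}
C(u_\kappa,v)\le C(u_\kappa,\tfrac12)+\kappa(v-\tfrac12)\qquad\text{for all }v\in[0,1].
\end{equation}
\end{lemma}

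\begin{proof}
Let $v\ge\frac12$.
If $u_\kappa=0$, the claim is trivial.
Otherwise, use $k(u)\le\kappa$ for $u<u_\kappa$ in \eqref{eq:support} and let $u\uparrow u_\kappa$.
Now let $v<\frac12$.
If $u_\kappa=1$, the claim follows from $C(1,v)=v$.
Otherwise, use $k(u)>\kappa$ for $u>u_\kappa$ and let $u\downarrow u_\kappa$.
\end{proof}

\begin{proposition}[A sharp bound for Kendall's tau]\label{prop:tau}
If $C$ is mutually $\SI$ and $b\coloneqq\beta(C)$, then $\tau(C)\le2b-b^2$.
Equality holds precisely for $C=O_b$.
\end{proposition}

\begin{proof}
For $b=1$, this is the fact that $\tau\le1$ with equality only for $M$.
Let $b<1$, $c\coloneqq(1-b)/4$ and $(U,V)\sim C$, and put
\[
A(u,v)\coloneqq u-C(u,v)=\PP(U\le u,V>v),\qquad B(u,v)\coloneqq v-C(u,v)=\PP(U>u,V\le v).
\]
Both functions are nonnegative and equal $c$ at $(\frac12,\frac12)$.

\emph{Step 1: reduction to the median.}
Since $\frac14(1-\tau(C))=\E[A(U,V)]$, inequality \eqref{eq:support} and $k(U)=\int_0^1\1_{\{k(U)>\kappa\}}\de\kappa$ give
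\[
\tfrac14\bigl(1-\tau(C)\bigr)\ge\int_0^1A(u,\tfrac12)\de u-\int_0^1\E\bigl[(V-\tfrac12)\1_{\{U>u_\kappa\}}\bigr]\de\kappa.
\]
Define
\[
\Gamma\coloneqq\int_0^{1/2}\!A(u,\tfrac12)\de u+\int_{1/2}^1\!B(u,\tfrac12)\de u,\qquad
\Theta(u)\coloneqq\int_{1/2}^1\!A(u,v)\de v+\int_0^{1/2}\!B(u,v)\de v.
\]
From $A-B=u-v$ we get $\int_0^1A(u,\frac12)\de u=\Gamma+\frac18$.
Also,
\[
\Theta(u)=\E\bigl[(V-\tfrac12)_+\1_{\{U\le u\}}\bigr]+\E\bigl[(\tfrac12-V)_+\1_{\{U>u\}}\bigr]=\tfrac18-\E\bigl[(V-\tfrac12)\1_{\{U>u\}}\bigr].
\]
Consequently,
\begin{equation}\label{eq:split}
\tfrac14\bigl(1-\tau(C)\bigr)\ge\Gamma+\int_0^1\Theta(u_\kappa)\de\kappa.
\end{equation}

\emph{Step 2: the first term.}
By concavity there is $p\in\R$ with $C(u,\frac12)\le\frac12-c+p(u-\frac12)$ for all $u$.
Taking $u=0$ and $u=1$ shows $2c\le p\le1-2c$.
The supporting line gives
\[
A(u,\tfrac12)\ge\bigl(c+(1-p)(u-\tfrac12)\bigr)_+,\qquad B(u,\tfrac12)\ge\bigl(c-p(u-\tfrac12)\bigr)_+,
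\]
and hence
\begin{equation}\label{eq:linear}
pA(u,\tfrac12)+(1-p)B(u,\tfrac12)\ge c\qquad\text{for all }u.
\end{equation}
Let $w\coloneqq2p(1-p)\in(0,\frac12]$.
Since $c/(1-p)\le\frac12$ and $c/p\le\frac12$, integrating the two lower bounds yields
\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac{c^2}{2(1-p)}+\frac{c^2}{2p}=\frac{c^2}w.
\end{equation}

\emph{Step 3: the second term.}
Write $A_\kappa\coloneqq A(u_\kappa,\frac12)$ and $B_\kappa\coloneqq B(u_\kappa,\frac12)$.
By Lemma~\ref{lem:slopes},
\[
A(u_\kappa,v)\ge\bigl(A_\kappa-\kappa(v-\tfrac12)\bigr)_+,\qquad B(u_\kappa,v)\ge\bigl(B_\kappa-(1-\kappa)(\tfrac12-v)\bigr)_+.
\]
The first lower bound vanishes at $v=1$ and the second at $v=0$, because $A(\cdot,1)=B(\cdot,0)=0$.
Integrating them, and then using the Cauchy--Schwarz inequality and \eqref{eq:linear}, we find
\begin{equation}\label{eq:CS}
\Theta(u_\kappa)\ge\frac{A_\kappa^2}{2\kappa}+\frac{B_\kappa^2}{2(1-\kappa)}
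\ge\frac{\bigl(pA_\kappa+(1-p)B_\kappa\bigr)^2}{n(\kappa)}\ge\frac{c^2}{n(\kappa)},
\end{equation}
where $n(\kappa)\coloneqq2p^2\kappa+2(1-p)^2(1-\kappa)$.
The mean of $n$ over $(0,1)$ is $p^2+(1-p)^2=1-w$.
By Jensen's inequality, \eqref{eq:split} and \eqref{eq:Gamma},
\[
\tfrac14\bigl(1-\tau(C)\bigr)\ge c^2\Bigl(\frac1w+\frac1{1-w}\Bigr)\ge4c^2=\tfrac14(1-b)^2.
\]

\emph{Step 4: equality.}
Proposition~\ref{prop:PO} shows that $O_b$ attains the bound.
Conversely, let $\tau(C)=2b-b^2$.
Then $w=\frac12$, so $p=\frac12$, and equality holds throughout \eqref{eq:CS} for a.e.\ $\kappa$.
For such $\kappa$ we have $A_\kappa/\kappa=B_\kappa/(1-\kappa)$ and $A_\kappa+B_\kappa=2c$.
Thus $A_\kappa=2c\kappa$ and $u_\kappa=\frac12+A_\kappa-B_\kappa=\frac b2+(1-b)\kappa$, and \eqref{eq:slope} becomes $C(u_\kappa,v)\le\frac b2+\kappa(v-\frac b2)$.
By continuity, $C\le O_b$ on $I_b^2$.
Elsewhere $C\le M=O_b$.

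The symmetry $\int C\de O_b=\int O_b\de C$, see \cite[Cor.~5.1.2]{Nelsen}, gives
\[
0=\tau(O_b)-\tau(C)=4\int(O_b-C)\de O_b+4\int(O_b-C)\de C.
\]
Hence $C=O_b$ on the support of $O_b$, which contains $I_b^2$ and the diagonal.
For $z\notin I_b$, the identity $C(z,z)=z$ means that $\{U\le z\}=\{V\le z\}$ almost surely.
So $C=M$ at every point with a coordinate outside $I_b$, and $C=O_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:msi}]
Let $C$ be mutually $\SI$ and $b\coloneqq\beta(C)\ge0$.
By \eqref{eq:xitau} and Proposition~\ref{prop:tau}, we have $\xi(C)\le\tau(C)\le2b-b^2$, and $\xi(C)=2b-b^2$ forces $C=O_b$.

For the lower bound, let $g(v)\coloneqq2C(\frac12,v)-v$.
This function is concave, vanishes at $0$ and $1$, and equals $b/2$ at $\frac12$, so $g\ge b\ell\ge0$.
The means of $\partial_1C(\cdot,v)-v$ over $(0,\frac12)$ and $(\frac12,1)$ are $g(v)$ and $-g(v)$.
Jensen's inequality therefore gives
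\[
\xi(C)\ge6\int_0^1g^2\de v\ge6b^2\int_0^1\ell^2\de v=\tfrac12b^2.
\]
In the case of equality, $g=b\ell$ and, for a.e.\ $v$, the function $\partial_1C(\cdot,v)$ is a.e.\ constant on each half.
This means $C=P_b$.

Finally, the mixtures of $P_b$ and $O_b$ are exchangeable, radially symmetric and $\SI$, hence mutually $\SI$, and they have $\beta=b$.
By Proposition~\ref{prop:PO} and Lemma~\ref{lem:interp}, they attain all values of $\xi$ in $[\frac12b^2,2b-b^2]$.
\end{proof}

\section{The left boundary for exchangeable copulas}\label{sec:exch}

The sum $\xi(C)+\xi(C^\top)$ is six times the Dirichlet integral of $C-\Pi$, the squared Sobolev norm studied in \cite{SS}.
Points of the plane have zero capacity, so for general functions this integral does not control the value at the center.
For a copula, $2$-increasingness bounds that value by three nearby values, up to an error quadratic in their distance.
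We combine this with the classical capacity estimate for a small disc, and we prove sharpness with the classical test function for that estimate, a regularized logarithm.

\begin{proposition}[Logarithmic lower bound]\label{prop:loglower}
There is an absolute constant $K>0$ such that \eqref{eq:log} holds for all $C\in\CC$ with $\beta(C)=b\ne0$.
\end{proposition}

\begin{proof}
Replacing $V$ by $1-V$ changes the sign of $\beta$ and preserves $\xi(C)$ and $\xi(C^\top)$, so let $b>0$.
Both values of $\xi$ are positive, since $C\ne\Pi$.
Regard $C$ and $\Pi$ as distribution functions on $\R^2$.
Their difference is Lipschitz and vanishes outside $(0,1)^2$.
Put
\[
f(x,y)\coloneqq(C-\Pi)\bigl(\tfrac12+\gamma x,\ \tfrac12+y/\gamma\bigr),\qquad\gamma\coloneqq\bigl(\xi(C^\top)/\xi(C)\bigr)^{1/4}.
\]
The change of variables preserves area, so
\[
\mathcal E\coloneqq\iint_{\R^2}|\nabla f|^2=\tfrac16\bigl(\gamma^2\xi(C)+\gamma^{-2}\xi(C^\top)\bigr)=\tfrac13\sqrt{\xi(C)\,\xi(C^\top)}.
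\]
For $t>0$, the image of $[0,t]\times[-t,0]$ has nonnegative $C$-mass and $\Pi$-mass at most $t^2$.
Since $f(0,0)=b/4$, this says
\begin{equation}\label{eq:rectangle}
\tfrac b4-t^2\le f(t,0)+f(0,-t)-f(t,-t).
\end{equation}

Let $F(s,\theta)\coloneqq f(e^s\cos\theta,e^s\sin\theta)$ and
\[
m(s)\coloneqq\frac1{2\pi}\int_0^{2\pi}F(s,\theta)\de\theta,\qquad
\omega(s)\coloneqq\Bigl(\int_0^{2\pi}\bigl(\partial_\theta F(s,\theta)\bigr)^2\de\theta\Bigr)^{1/2}.
\]
The Cauchy--Schwarz inequality gives $|F(s,\theta)-m(s)|\le\sqrt{2\pi}\,\omega(s)\le3\omega(s)$ and, with norms taken on $\R$,
\begin{equation}\label{eq:energy}
\mathcal E=\int_\R\int_0^{2\pi}\bigl((\partial_sF)^2+(\partial_\theta F)^2\bigr)\de\theta\de s\ge2\pi\|m'\|^2+\|\omega\|^2.
\end{equation}
The support of $f$ lies in a centered rectangle with half-sides $1/(2\gamma)$ and $\gamma/2$, one of which is at most $\frac12$.
So $f$ has a zero on every centered circle of radius at least one, and $m(s)\le3\omega(s)$ for $s\ge0$.

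Let $\delta\coloneqq\log\sqrt2$, $N\ge1$ and $s\in[-N,1-N]$.
Taking $t=e^s$ in \eqref{eq:rectangle} and adding $0\le3\omega(s+N)-m(s+N)$, we obtain
\[
\tfrac b4-e^{2-2N}\le\bigl[2m(s)-m(s+\delta)-m(s+N)\bigr]+6\omega(s)+3\omega(s+\delta)+3\omega(s+N).
\]
The bracket equals $-2\int_s^{s+\delta}m'-\int_{s+\delta}^{s+N}m'$, which is at most $\sqrt{N+3\delta}\,\|m'\|\le\sqrt{N+2}\,\|m'\|$.
Integrating in $s$ over an interval of length one and using \eqref{eq:energy} gives
\[
\tfrac b4-e^{2-2N}\le\sqrt{N+2}\,\|m'\|+12\|\omega\|\le\Bigl(\frac{N+2}{2\pi}+144\Bigr)^{1/2}\mathcal E^{1/2}.
\]

Choose $N\coloneqq1+\frac12\log(8T/b)$ with $T\coloneqq\log(e/b)\ge1$.
Then $e^{2-2N}=b/(8T)$ and $2N=\Lambda(b)+1+\log8$.
With $K_1\coloneqq5+\log8+576\pi$, it follows that
\[
\frac{b^2}{16}\Bigl(1-\frac1{2T}\Bigr)^2\le\frac{\Lambda(b)+K_1}{4\pi}\,\mathcal E.
\]
Convexity gives $(1-z/2)^{-2}\le1+3z$ for $z\in[0,1]$, and $\Lambda(b)\le2T$ gives $(1+3/T)(\Lambda(b)+K_1)\le\Lambda(b)+4K_1+6$.
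Hence \eqref{eq:log} holds with $K\coloneqq4K_1+6$.
\end{proof}

\begin{proposition}[Logarithmic copulas]\label{prop:logupper}
Let $\varepsilon\in(0,1]$ and $J_\varepsilon\coloneqq\log(1+1/\varepsilon)-1/(1+\varepsilon)>0$.
If $|b|=2\varepsilon J_\varepsilon$, then there is an exchangeable copula with $\beta=b$ and $\xi\le3\pi b^2/(4J_\varepsilon)$.
\end{proposition}

\begin{proof}
Define
\[
H(w)\coloneqq\frac\varepsilon2\Bigl(\log\frac{1+\varepsilon}{w+\varepsilon}-\frac{1-w}{1+\varepsilon}\Bigr)\quad\text{for }0\le w\le1,\qquad H(w)\coloneqq0\quad\text{for }w>1,
\]
and let $D(u,v)\coloneqq H(w)$ with $w\coloneqq(2u-1)^2+(2v-1)^2$.
Since $H(1)=H'(1)=0$, the function $D$ has a Lipschitz gradient and vanishes on the boundary of the unit square.
For $w<1$,
\[
|\partial_1\partial_2D|=16\,|(2u-1)(2v-1)|\,H''(w)\le\frac{4\varepsilon w}{(w+\varepsilon)^2}\le1.
\]
Thus $\Pi\pm D$ are exchangeable copulas, with $\beta=\pm4H(0)=\pm2\varepsilon J_\varepsilon$.
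We have $|\nabla w|^2=16w$, and the disc $\{w\le w_0\}$ has area $\pi w_0/4$.
Together with $0\le-wH'(w)\le\varepsilon/2$, this yields
\[
\xi(\Pi\pm D)=3\iint|\nabla D|^2=12\pi\int_0^1wH'(w)^2\de w\le6\pi\varepsilon H(0)=\frac{3\pi b^2}{4J_\varepsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
Proposition~\ref{prop:loglower} gives \eqref{eq:log} and the lower estimate in \eqref{eq:asymp}.
The function $\varepsilon\mapsto2\varepsilon J_\varepsilon$ is continuous and positive on $(0,1]$, and it tends to zero as $\varepsilon\downarrow0$.
For small $b\ne0$ we can therefore choose $\varepsilon$ with $2\varepsilon J_\varepsilon=|b|$, and necessarily $\varepsilon\to0$ as $b\to0$.
With $T\coloneqq\log(e/|b|)$,
\[
J_\varepsilon=\log(1/\varepsilon)+O(1)=T+\log J_\varepsilon+O(1).
\]
As $J_\varepsilon\to\infty$, this implies $J_\varepsilon/T\to1$, and then $J_\varepsilon=T+\log T+O(1)=\Lambda(b)+O(1)$.
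Proposition~\ref{prop:logupper} now gives the upper estimate.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The tent copulas and the diagonal band copulas solve two special cases of one rearrangement problem, whose general solution gives the joint region of $\xi$, $\rho$ and $\beta$.
The cubic exponent in $\xi\ge|\beta|^3/2$ depends on treating the two coordinates differently.
As $\beta\to0$, the infimum of $\xi$ has order $\beta^2/\log(1/|\beta|)$ for exchangeable copulas, and for mutually $\SI$ copulas it is exactly $\beta^2/2$.

Theorem~\ref{thm:exch} does not give the exact left boundary for exchangeable copulas at a fixed $0<|\beta|<1$, and the constant $K$ from the proof is large, so \eqref{eq:log} is mainly of asymptotic interest.
Finding that boundary amounts to minimizing the Dirichlet integral of $D=C-\Pi$ under $\partial_1\partial_2D\ge-1$ with a prescribed central value.
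We also leave open the region of $(\xi,\rho,\beta)$ within the $\SI$ and the mutually $\SI$ copulas.

\end{document}
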